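# Inversion models with ties and missing items

Claude

*Autonomous unpublished manuscript*

**Abstract**

Is the likelihood of a partial ranking still tractable when the ranker leaves items out? We show that it has a fully polynomial randomized approximation scheme, for any number of grades and missing items, under a transitivity condition on the model. The parameters must be moderately transitive, and strongly transitive on the triples that contain a missing item. The model may have one parameter for each pair of items. Every recursive inversion model meets the first requirement, and it meets the second if its parameters do not increase from the root to the leaves. Without the second requirement, approximation is NP-hard, already for Generalized Mallows models.

## 1 Inversion models and their transitivity

Inversion models penalize a ranking for each pair of items on which it disagrees with a reference permutation. Number the items $\mathcal E=\{1,\dots,n\}$ in the reference order, and give each pair $a<b$ a parameter $\theta_{ab}\ge0$. Set $\theta_{ba}=-\theta_{ab}$, and for all $a\ne b$ let $q_{ab}=e^{-\theta_{ab}}$ and $p_{ab}=1/(1+q_{ab})$. The model is

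$$P(\pi)=\frac{W(\pi)}{Z},\qquad W(\pi)=\prod_{a<b,\ b\prec_\pi a}q_{ab}\ \propto\ \prod_{a\prec_\pi b}p_{ab}.$$

Algorithms receive the $q_{ab}$ as positive rationals in binary.

The Mallows model has a single parameter. The Generalized Mallows model (GMM) of Fligner and Verducci (1986) has $\theta_{ab}=\theta_a$ for $a<b$. Both are special cases of the *recursive inversion model* (RIM) of Meek and Meilă (2014). In a RIM the items are the leaves, from left to right, of a binary tree. Each internal node $i$ has a parameter $\theta_i$, and $\theta_{ab}$ is the parameter of the lowest common ancestor of $a<b$.

Adapting the terminology of stochastic transitivity, we call a triple $a<b<c$

- *moderate* if $\theta_{ac}\ge\min(\theta_{ab},\theta_{bc})$;
- *strong* if $\theta_{ac}\ge\max(\theta_{ab},\theta_{bc})$ whenever $\theta_{ab}$ and $\theta_{bc}$ are both positive.

Strong triples are moderate. In a RIM, $\theta_{ac}\in\{\theta_{ab},\theta_{bc}\}$, so all triples are moderate. They are all strong if no node with a positive parameter has a descendant with a larger one. This covers the GMM with $\theta_1\ge\theta_2\ge\cdots$.

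The known product formula for partial rankings in a RIM requires every item to be graded. We ask what can be computed when only some items are graded, and how much of the tree structure is needed.

## 2 The marginal likelihood of a partial ranking with missing items

An observation is a *partial ranking* $\sigma=(E_1|\dots|E_K)$ of a subset $S\subseteq\mathcal E$, that is, an ordered partition of $S$ into $K$ *grades*. The items of $U=\mathcal E\setminus S$ are *missing* and may occupy any ranks. Let $k=|S|$ and $m=|U|$. Let $Z(\sigma)$ be the sum of $W(\pi)$ over the permutations that put the grades in the stated order, so that $P(\sigma)=Z(\sigma)/Z$.

For $U=\emptyset$, Lebanon and Mao (2008) treated the Mallows model, and Huang et al. (2012) proved a factorization for riffle independent models. The closest work to ours is that of Meilă and Meek (n.d.); see also Wagner (2023). Their main theorem, for a RIM and $U=\emptyset$, reads in our notation

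$$P(\sigma)=\prod_i g(l^i,r^i,\theta_i),\qquad g(l,r,\theta)=e^{-\theta\sum_{j<j'}r_jl_{j'}}\,\frac{\prod_jZ_{l_j,r_j}(\theta)}{Z_{|l|,|r|}(\theta)}.\tag{1}$$

Here $l^i_j$ and $r^i_j$ count the items of $E_j$ under the left and right children of node $i$, and $Z_{l,r}(\theta)$ is the Gaussian binomial coefficient $\binom{l+r}{l}$ in the variable $e^{-\theta}$.

For arbitrary pairwise evidence in a Mallows model, Lu and Boutilier (2014) proved #P-hardness and proposed approximate samplers. Kenig et al. (2018) gave an exact algorithm for insertion models that is exponential in a width parameter. None of these results gives a relative error guarantee in polynomial time when both $K$ and $m$ grow. Our main result does.

**Theorem 1** *Suppose that all triples are moderate and that all triples meeting $U$ are strong. There are randomized algorithms, running in time polynomial in the input length and $1/\varepsilon$, that*

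1. *estimate $P(\sigma)$ within a factor $1\pm\varepsilon$, with probability at least $3/4$;*
2. *sample a permutation from a law within total variation distance $\varepsilon$ of $P(\cdot\mid\sigma)$.*

Every instance of (1) satisfies the hypothesis. If all triples are strong, then every partial ranking of every subset is allowed, and the model needs no tree.

Unlike (1), the answer is approximate, and for this class exact evaluation is #P-hard. Indeed, number a poset along a linear extension, and let $q_{ab}=1/(2\,n!)$ for its comparable pairs $a<b$ and $q_{ab}=1$ for its incomparable pairs. All triples are strong. The reference permutation has likelihood $1/Z$, and $\lfloor Z\rfloor$ is the number of linear extensions, which is #P-hard to compute (Brightwell and Winkler, 1991).

The condition on triples meeting $U$ cannot be dropped, even for nearly equal parameters.

**Theorem 2** *Fix $0<\theta_{\min}<\theta_{\max}$ and $0<\gamma<1$. It is NP-hard to approximate $P(\sigma)$ within a factor $\exp(n^{2-\gamma})$, even when $\sigma$ ranks a subset without ties and the model is a GMM with nondecreasing parameters in $[\theta_{\min},\theta_{\max}]$.*

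Hard RIM instances need both many grades and many missing items, as a simple extension of (1) shows.

**Proposition 3** *In every RIM, $P(\sigma)$ can be computed exactly with $n^{O(\min(K,m+1))}$ arithmetic operations.*

*Proof.* Cut the ranks into consecutive blocks, and give each item a list of permitted blocks. For vectors $c$ of block counts, define

$$T_i(c)=\sum_{l+r=c}T_{i_L}(l)\,T_{i_R}(r)\,g(l,r,\theta_i),$$

where $i_L,i_R$ are the children of $i$. At a leaf, $T$ is 1 on the unit vectors of the permitted blocks and 0 elsewhere. By (1), $T_{\rm root}(c)$ is the probability that all lists are respected when the block sizes are $c$.

For the bound in $K$, use $2K-1$ blocks. Permit $U$ in the odd blocks and $E_j$ in blocks $2j-1,2j$. Sum over all $c$ whose even blocks have size one. Each permutation agreeing with $\sigma$ is counted once, since block $2j$ must hold the last item of $E_j$.

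For the bound in $m$, enumerate the ranks of the missing items. These determine the grade at every other rank. Take as blocks the individual missing ranks and the maximal runs of one grade. The missing items split grades at most $m$ times, and each grade's total at a node is fixed. So each $T_i$ has at most $(n+1)^m$ nonzero entries. ∎

We prove Theorem 1 in Sections 3 and 4, and Theorem 2 in Section 5.

## 3 Summing over the missing items

**Lemma 4** *For a strong triple $\{a,b,c\}$, labeled in any order:*

*(a) if $\theta_{bc}>0$, then $q_{ac}\le q_{ab}$;*

*(b) $2(p_{ab}q_{ac}+p_{ba}q_{bc})\le1+q_{ac}q_{bc}$.*

*Proof.* (a) If $\theta_{ab}>0$, then $\theta_{ac}\ge\theta_{ab}$. If $\theta_{ca}>0$, then $\theta_{ba}\ge\theta_{ca}$. Otherwise $\theta_{ac}\ge0\ge\theta_{ab}$.

(b) By symmetry assume $\theta_{ab}\ge0$. With $A=q_{ac}$ and $B=q_{bc}$, the claim is

$$(1-A)(1-B)+(2p_{ab}-1)(B-A)\ge0.$$

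The second term is nonnegative by (a). If the first is negative, then $\theta_{ac},\theta_{cb}>0$, because the opposite signs would force $\theta_{ba}>0$. Hence $q_{ab}\le A<1<B\le1/q_{ab}$, and

$$\frac{B-A}{(1-A)(B-1)}=\frac1{1-A}+\frac1{B-1}\ge\frac{1+q_{ab}}{1-q_{ab}}=\frac1{2p_{ab}-1}.\qquad∎$$

We represent a permutation by the increasing order of scores $x\in[0,1]^n$. A *chamber* is the closed simplex of scores with a given order. Neighboring chambers share a *wall*, on which two scores coincide. Draw $\pi$ from $P(\cdot\mid\sigma)$ and then $x$ uniformly from its chamber. The observed scores $t=x_S$ lie in the polytope $\mathcal O\subseteq[0,1]^S$ of scores agreeing with $\sigma$. Their density is $\rho\propto wF$, where

$$w(t)=\prod_{t_a<t_b}p_{ab},\qquad F(t)=\int_{[0,1]^U}\ \prod_{\substack{u<v\text{ in }U\\x_v<x_u}}q_{uv}\prod_{\substack{s\in S,\ u\in U\\x_u<t_s}}q_{su}\ dx_U.$$

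The function $F$ is positive, continuous, and polynomial on each chamber. For a total order $\omega$ of $S$,

$$Z(\omega)=n!\prod_{\substack{a<b\text{ in }S\\b\prec_\omega a}}q_{ab}\prod_{\substack{u\in U,\ s\in S\\u<s}}q_{us}\ \int_{\text{chamber of }\omega}F(t)\,dt.\tag{2}$$

We express this integral as the volume of a convex body. The idea is a weighted version of Stanley's (1981) use of order polytopes and their slices. We then apply the theorem of Dyer, Frieze and Kannan (1991): given a membership oracle for a convex body, and rational inner and outer balls, its volume can be estimated with relative error and failure probability at most $\zeta$, in time polynomial in the dimension, the encoding length and $1/\zeta$.

**Lemma 5** *Assume that all triples meeting $U$ are strong.*

*(a) $F$ is log-concave on each chamber, and $Z(\omega)$ has a fully polynomial randomized approximation scheme.*

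*(b) At a wall $t_a=t_b$, let $F_+$ and $F_-$ be the polynomials on the sides $t_a<t_b$ and $t_b<t_a$. Put $\nu_\pm=\mp\frac12(\partial_b-\partial_a)\log F_\pm$. Then, on the wall,*

$$p_{ba}\nu_++p_{ab}\nu_-\ge0.\tag{3}$$

*Proof.* (a) For this part, renumber the items so that $S$ comes first, in the order $\omega$, followed by $U$ in the reference order. On $\{x\in[0,1]^n:x_1\le\dots\le x_k\}$ define

$$y_s=x_s\quad(s\in S),\qquad y_u=\int_0^{x_u}r_u(z)\,dz\quad(u\in U),\qquad r_u(z)=\prod_{a<u:\ x_a>z}q_{au}.$$

This map is a triangular homeomorphism, linear on each chamber. Its Jacobian $\prod_ur_u(x_u)$ is the integrand of $F$. Thus the slice of its image $\mathcal B$ at $y_S=t$ has volume $F(t)$.

We show by induction that the projection $\mathcal B_u$ of $\mathcal B$ on the first $u$ coordinates is convex. The set $\mathcal B_k$ is a simplex. For $u>k$, the set $\mathcal B_u$ is the region over $\mathcal B_{u-1}$ between 0 and $M=\int_0^1r_u$. The images of the chambers triangulate $\mathcal B_{u-1}$, and $M$ is continuous and affine on each simplex. A generic segment changes simplices only through walls, so it suffices to prove that $M$ is concave across each wall.

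Such a wall is $x_a=x_b$, with $a<b<u$ and $b\in U$. Let $\mathcal C$ be the chamber on the side $x_a<x_b$, and $\mathcal C'$ the other one. Set $x_u=1$, so that $y_u=M$. Choose coefficients with $\lambda_u=1$ such that $\Phi=\sum_{c\le u}\lambda_cy_c$ is constant on $\mathcal C$. Differentiating on $\mathcal C$ in $x_v$, for $v\in U$ with $v<u$, gives

$$\lambda_vr_v(x_v)=\sum_{v<c\le u:\ x_c>x_v}\lambda_c(1-q_{vc})\,r_c(x_v).\tag{4}$$

Here $q_{vc}\le1$, so downward induction gives $\lambda_v\ge0$.

Write $r_c$ for the value of $r_c(x_b)$ inside $\mathcal C$. Inside $\mathcal C'$ this value is $q_{ac}r_c$, for every $c\ge b$. Using (4) with $v=b$, and summing over the same $c$, we get on $\mathcal C'$

$$\frac{\partial\Phi}{\partial x_b}=q_{ab}\lambda_br_b-\sum_c\lambda_c(1-q_{bc})q_{ac}r_c=\sum_c\lambda_cr_c(1-q_{bc})(q_{ab}-q_{ac})\ge0,$$

by Lemma 4(a). Increasing $x_b$ in $\mathcal C'$ leads to the wall. Therefore $\Phi$ is no larger on $\mathcal C'$ than on $\mathcal C$. Equivalently, $M$ lies below its affine extension from $\mathcal C$, which is the required concavity.

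So $\mathcal B$ is convex, and the Brunn–Minkowski inequality makes $F$ log-concave on the chamber. Membership in $\mathcal B$ is decided by inverting the map one coordinate at a time. The inverse is a rational linear map of polynomial encoding length on each simplex. Also, $\mathcal B$ contains an explicit simplex and lies in an explicit box, both of polynomial encoding length, which supply the two balls. The volume algorithm and (2) now approximate $Z(\omega)$.

(b) By continuity, we may assume that $t_a=t_b=z\in(0,1)$ and that the other observed scores differ from $z$. Move $t_a$ to $z-h$ and $t_b$ to $z+h$. A missing item $u$ between them now receives the factor $q_{bu}$ from $a$ and $b$. Before, it received $q_{au}q_{bu}$ to the left of $z$ and 1 to the right. Configurations with two missing scores in this interval contribute $O(h^2)$. Hence

$$(\partial_b-\partial_a)F_+=\sum_{u\in U}\mu_u\,(2q_{bu}-1-q_{au}q_{bu}),$$

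where $\mu_u\ge0$ is the integral over the other missing scores, with $x_u=z$ and the factors $q_{au},q_{bu}$ omitted. Exchanging $a$ and $b$ gives $(\partial_a-\partial_b)F_-$, with the same $\mu_u$. Now (3) follows from Lemma 4(b). ∎

## 4 Summing over the ties

It remains to sum $Z(\omega)$ over the set $\Omega$ of total orders of $S$ that refine $\sigma$. Throughout this section we assume the hypothesis of Theorem 1, and $k\ge2$, since otherwise $\Omega$ has one element.

The density $\rho$ jumps across walls, so it is not log-concave in general. We show that (3) can replace log-concavity at the walls. The proof follows the Bochner method of Bakry and Émery (1985), developed for particle systems by Boudou et al. (2006). We take the decomposition into projections from Greaves and Zhu (2026), whose spectral gap bound already suffices when $U=\emptyset$. They credit the three-item spectrum used below to Fill. The new difficulty is the factor $F$, which couples distant moves and has kinks where $w$ jumps.

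**Lemma 6** *If $G$ is continuous on $\mathcal O$ and polynomial on each of finitely many polyhedral pieces, then $\operatorname{Var}_\rho G\le3k\,\mathbb E_\rho|\nabla G|^2$.*

*Proof.* Put $V=-\log F+|t|^2/k$. On each closed chamber, $V$ is smooth and its Hessian $(V_{ab})$ is at least $(2/k)I$. Replacing $-\log F$ by $V$ leaves $\nu_\pm$ unchanged.

We will choose a small $\xi>0$, then any sufficiently small $\delta>0$, then a large integer $N$. These occur only in the analysis. Constants $C$ and $O(\cdot)$ may depend on the model and on $\sigma$, but not on $\xi,\delta,N$. Constants $c_0>0$ may also depend on $\xi,\delta$. Let $w'$ be $w$ with $\theta_{ab}+\delta$ in place of $\theta_{ab}$ for all $a<b$ in $S$. We do not change $F$.

**Discretization.** A state $x$ places the items of $S$ on distinct sites of $\{1,\dots,N\}$, in an order agreeing with $\sigma$. Its probability is $\rho_N(x)\propto w'(x)e^{-V(x/N)}$. Move $r$ exchanges the contents of sites $r$ and $r+1$ if the result is a state, and otherwise does nothing. The nontrivial moves are the edges of a connected graph. An edge is either a *hop* of an item to an empty site, which we orient rightwards, or a *swap* of two items.

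For a function $f$ and an edge $e=(x,y)$ of move $r$, put

$$Q_e=\frac{\rho_N(x)\rho_N(y)}{\rho_N(x)+\rho_N(y)},\qquad\phi_e=\sqrt{Q_e}\,(f(y)-f(x)),\qquad D_rf(x)=\frac{Q_e\,(f(x)-f(y))}{\rho_N(x)}.$$

Define $D_rf(y)$ symmetrically, and let $D_rf=0$ at states fixed by move $r$. Each $D_r$ is an orthogonal projection in $L^2(\rho_N)$, and $\Lambda=\sum_rD_r$ satisfies $\langle f,\Lambda f\rangle=\sum_e\phi_e^2$. We will prove

$$\|\Lambda f\|^2=\sum_e\phi_e^2+2\sum_{r<s}\langle D_rf,D_sf\rangle\ \ge\ \frac1{2kN^2}\sum_e\phi_e^2.\tag{5}$$

**Neighboring moves.** For a swap let $h_e=0$. For a hop $e=(x,y)$ of the $j$th item from the left, let

$$v_e=V(y/N)-V(x/N),\qquad h_e=\frac{v_e}4+\frac{\xi j}{4N}.$$

*Window $r$* consists of sites $r,r+1,r+2$. An edge of move $r$ gives the share $(\frac12+h_e)\phi_e^2$ to window $r-1$ and the share $(\frac12-h_e)\phi_e^2$ to window $r$. Fix an orbit of moves $r$ and $r+1$. Let $H$ be the sum of the shares that its edges give to window $r$, plus its contribution to $2\langle D_rf,D_{r+1}f\rangle$. There are four cases, according to the contents of the window. We write $\circ$ for an empty site.

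*(i) One item $a$.* The orbit is a path of two hops, numbered 1 and 2 for moves $r$ and $r+1$. In the variables $\phi_1,\phi_2$, the form $H$ has diagonal entries $\frac12-h_1$ and $\frac12+h_2$. The square of its off-diagonal entry is

$$\frac1{(1+e^{-v_1})(1+e^{v_2})}=\Big(\frac12+\frac{v_1}4\Big)\Big(\frac12-\frac{v_2}4\Big)+O(N^{-3}).$$

The trace is $1+O(N^{-2})$ and the determinant is $(v_2-v_1)/4+O(\xi N^{-2}+N^{-3})$. Therefore

$$H\ge\Big(\frac{V_{aa}}{4N^2}-\frac{C\xi}{N^2}-\frac C{N^3}\Big)(\phi_1^2+\phi_2^2),\tag{6}$$

with $V_{aa}$ evaluated at any point of the orbit.

In the other three cases we show that

$$H\ge\frac{c_0}N\sum_{e\text{ in the orbit}}\phi_e^2.\tag{7}$$

*(ii) Two items of different grades.* The orbit is the path $ab\circ,\ a\circ b,\ \circ ab$. The diagonal entries are again $\frac12-h_1$ and $\frac12+h_2$, where now hop 1 moves $a$ and hop 2 moves $b$. The squared off-diagonal entry is $(\frac12-\frac{v_1}4)(\frac12+\frac{v_2}4)+O(N^{-3})$. The determinant is $\xi/(8N)+O(N^{-2})$ and the trace is $1+O(1/N)$, which gives (7).

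*(iii) Three items.* The orbit is a point, a single edge with $H=\phi_e^2/2$, or the six orders of items $a<b<c$. In the last case, suppose first that the probabilities are exactly proportional to products of pairwise factors $p$. With $D=D_r+D_{r+1}$, we have $H=\langle f,(D^2-D/2)f\rangle$ on the orbit.

The operators $I-D_r$ and $I-D_{r+1}$ are the conditional expectations given the last and the first item. Resampling the last two items and then the first two changes the first item to $b$ with probability $p_{ba}p_{bc}$, from either $a$ or $c$, and similarly for the other targets. This $3\times3$ transition matrix therefore has eigenvalues $1,\chi,\chi$, where

$$\chi=p_{ab}p_{bc}p_{ca}+p_{ba}p_{cb}p_{ac}=\frac{1+d_{ab}d_{bc}-d_{ac}(d_{ab}+d_{bc})}4,\qquad d=2p-1.$$

These eigenvalues are the squared cosines of the principal angles between the ranges of the two conditional expectations. So $D$ has eigenvalues $0$ and $2$ once each, and $1\pm\sqrt\chi$ twice each.

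For the factors of $w'$ we have $d_{ac}\ge\min(d_{ab},d_{bc})>0$, because the triple is moderate and $\delta>0$. Thus $\chi<1/4$, and $H$ is positive definite modulo constants. The factor $e^{-V}$ changes the relative probabilities by $1+O(1/N)$, so (7) holds for large $N$.

*(iv) Two items $a,b$ of the same grade.* Call the six states $R_\pm,M_\pm,L_\pm$. The letter says whether the empty site is on the right, in the middle or on the left, and $+$ means that $a$ precedes $b$. Expand $V$ at the wall point where both items are at the middle site. The tangential derivative $\tau=(\partial_a+\partial_b)V/(2N)$ is the same on both sides. Put $\hat\nu_\pm=\nu_\pm/N$. Up to a common factor, which we divide out, and relative errors $O(N^{-2})$,

$$\rho_N(R_\pm)=w_\pm e^{\tau},\qquad\rho_N(M_\pm)=w_\pm e^{-\hat\nu_\pm},\qquad\rho_N(L_\pm)=w_\pm e^{-\tau}.$$

Here $w_++w_-=1$ and $w_+=p_{ab}+O(\delta+1/N)$.

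Let $H_0$ be the form with $\tau=\hat\nu_\pm=\xi=0$, so that $H=H_0+O(1/N)$. It is the form of case (iii), with the empty site as a third item whose pairwise factors are $1/2$. Then $\chi=1/4$, so $H_0$ is positive semidefinite, with a two-dimensional kernel modulo constants. Consider the functions

$$f(R_\pm)=\beta_\pm-\alpha,\qquad f(M_\pm)=2\beta_\pm,\qquad f(L_\pm)=\beta_\pm+\alpha,$$

where $\beta_+=w_-\beta$ and $\beta_-=-w_+\beta$. We evaluate the four parts of $H$ on them, up to $O(N^{-2})(\alpha^2+\beta^2)$. We use $\sum_\pm w_\pm\beta_\pm=0$ and $\sum_\pm w_\pm\beta_\pm^2=w_+w_-\beta^2$.

- Without its $\xi$ term, the share of a hop has coefficient $Q_e/\rho_N(M_\pm)$. These shares and the cross terms at $M_\pm$ sum to
$$\sum_\pm\rho_N(M_\pm)\,(Df(M_\pm))^2=\sum_\pm w_\pm(1-\hat\nu_\pm)\Big[\beta_\pm\Big(1+\frac{\hat\nu_\pm}2\Big)+\frac{\alpha\tau}2\Big]^2=w_+w_-\beta^2.$$
- The shares of the two swaps sum to $w_+w_-\beta^2$.
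- The cross terms at $R_\pm$ and $L_\pm$ sum to
$$2w_+w_-\beta\sum_\pm\pm\Big[e^\tau\Big(\frac12-\frac{\tau+\hat\nu_\pm}4\Big)(-\alpha-\beta_\pm)+e^{-\tau}\Big(\frac12+\frac{\tau-\hat\nu_\pm}4\Big)(\alpha-\beta_\pm)\Big].$$
The bracket is $-\alpha\tau/2-\beta_\pm(1-\hat\nu_\pm/2)$, so this equals $w_+w_-\beta^2(-2+w_-\hat\nu_++w_+\hat\nu_-)$.
- If the two items are $j$th and $(j+1)$th from the left, the $\xi$ terms sum to
$$\frac\xi{8N}\sum_\pm w_\pm\big[(j+1)(\alpha+\beta_\pm)^2-j(\alpha-\beta_\pm)^2\big]=\frac\xi{8N}(\alpha^2+w_+w_-\beta^2).$$

The terms of order zero cancel, so these functions form the kernel of $H_0$ modulo constants. On them,

$$NH=w_+w_-(w_-\nu_++w_+\nu_-)\beta^2+\frac\xi8(\alpha^2+w_+w_-\beta^2)+O(1/N)(\alpha^2+\beta^2).$$

By (3), $w_-\nu_++w_+\nu_-\ge-C(\delta+1/N)$. For $\delta$ small relative to $\xi$, the form $H$ is thus bounded below by $c_0/N$ on the kernel. On the orthogonal complement it is bounded below by $c_0$. The mixed terms are $O(1/N)$, and completing the square costs $O(N^{-2})$ on the kernel. This proves (7).

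**Distant moves.** For $s\ge r+2$, only orbits of size four contribute to $2\langle D_rf,D_sf\rangle$. Index such a square by $(i,j)\in\{0,1\}^2$. If both moves are hops, let $(0,0)$ be the state with both items on the left. Let $e,e'$ be the edges at $(0,0)$, and put

$$A=f_{10}-f_{00},\quad B=f_{01}-f_{00},\quad d=f_{11}-f_{10}-f_{01}+f_{00},\quad\eta=\log\frac{\rho_{00}\rho_{11}}{\rho_{10}\rho_{01}}.$$

We claim that $\eta=O(N^{-2})$. The factors $w'$ cancel in $\eta$. The four points $x/N$ have the form $z\pm v\pm v'$, where $v,v'$ have size $O(1/N)$ and disjoint supports, and $z$ belongs to all their chambers. The vector $v$ is tangent to the wall, if any, that the second move crosses. So the derivative at $z$ along $v$ of the piece of $V$ used at $(i,j)$ does not depend on $j$. The same holds for $v'$ and $i$. The first-order terms therefore cancel, which proves the claim.

Let $T_{ij}$ be the product of the two $Q$'s at $(i,j)$, divided by $\rho_{ij}$. The square contributes

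$$2\sum_{i,j}(-1)^{i+j}T_{ij}(A+jd)(B+id).$$

The $T_{ij}$ are equal when $\eta=0$, so in general $T_{ij}=T_{00}(1+O(\eta))$. Moreover $T_{00}T_{11}/(T_{10}T_{01})=e^{-\eta}$, whence $\sum(-1)^{i+j}T_{ij}=T_{00}(-\eta+O(\eta^2))$. Minimizing over $d$ shows that the contribution is at least

$$-2T_{00}\,\eta AB-CT_{00}\,\eta^2(A^2+B^2).$$

For hops of $a$ and $b$, we have $\eta=-V_{ab}/N^2+O(N^{-3})$ and $2T_{00}AB=(1+O(1/N))\phi_e\phi_{e'}$. The contribution is then at least

$$N^{-2}V_{ab}\,\phi_e\phi_{e'}-CN^{-3}(\phi_e^2+\phi_{e'}^2).\tag{8}$$

For every square, and with either edge in the role of $e$, it is at least

$$-CN^{-3/2}\phi_e^2-CN^{-5/2}\phi_{e'}^2.\tag{9}$$

**Summation.** Call an edge *regular* if it is a hop, both its windows exist, and neither contains another item. Use (8) for squares in which $e$ and $e'$ are regular. For the other squares use (9), with $e$ irregular. Each edge lies in at most $2k$ squares.

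An irregular edge gains $c_0\phi_e^2/N$, either from (7) or from an unused share at an end of the line. It loses at most $CN^{-3/2}\phi_e^2$.

Group the regular edges by their initial state $x$, and index those at $x$ by the item moved. Each receives (6) twice. Together with (8), they contribute at least

$$\frac1{2N^2}\sum_{a,b}V_{ab}(x/N)\phi_a\phi_b-\frac{C(\xi+N^{-1/2})}{N^2}\sum_a\phi_a^2\ \ge\ \frac1{2kN^2}\sum_a\phi_a^2,$$

for small $\xi$ and large $N$. This proves (5).

By (5) and connectivity, $\operatorname{Var}_{\rho_N}f\le2kN^2\sum_e\phi_e^2$. Take $f(x)=G(x/N)$ and let $N\to\infty$. The function $G$ is Lipschitz, and the states within $O(1/N)$ of a wall or of the boundary of a piece have mass $O(1/N)$. Elsewhere $Q_e\sim\rho_N(x)/2$. We obtain $\operatorname{Var}G\le k\,\mathbb E|\nabla G|^2$ for the density proportional to $w'e^{-V}$. Now let $\delta\to0$. Removing the factor $e^{-|t|^2/k}\in[1/e,1]$ multiplies the constant by at most $e<3$. ∎

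The algorithm runs a Metropolis chain on $\Omega$ with target $\bar P(\omega)=Z(\omega)/Z(\sigma)$. With probability $1/2$ it stays put. Otherwise it proposes $\omega'$ by applying three independent uniform choices among the identity and the $k-1$ adjacent transpositions. It rejects if $\omega'\notin\Omega$, and otherwise accepts with probability $\min(1,Z(\omega')/Z(\omega))$.

**Lemma 7** *If the initial law is at most $2\bar P$, then after $T$ steps the chain is within total variation distance $Cn^4T^{-1/6}$ of $\bar P$, for an absolute constant $C$.*

*Proof.* Let $f:\Omega\to[-1,1]$ and $0<h\le1$. Let $\Delta(\omega)$ be the largest $|f(\omega')-f(\omega)|$ over the $\omega'\in\Omega$ that are within three adjacent transpositions of $\omega$ and have $\bar P(\omega')\ge\bar P(\omega)$. Each such transition has probability at least $1/(2k^3)$. Hence $\mathbb E\Delta^2\le4k^3\mathcal D(f)$, where $\mathcal D$ is the Dirichlet form of the chain.

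We extend $f$ to scores. Let $t$ lie in the chamber of $\omega$, with consecutive gaps $\gamma_1,\dots,\gamma_{k-1}$. Write $\omega$ with bars between consecutive items, and erase bar $i$ independently with probability $\max(0,1-\gamma_i/h)$. If at most two bars are erased, give the resulting partial ranking the value of $f$ at its most probable refinement in $\Omega$, breaking ties lexicographically. Otherwise give it the value 0. Let $G(t)$ be the expected value. A bar at a zero gap is always erased, so $G$ is continuous across walls. It is also piecewise polynomial.

If no gap is below $h$, then $G=f(\omega)$. If at most two are, each derivative in a gap is at most $2\Delta(\omega)/h$ in absolute value, so $|\nabla G|^2\le16k\Delta(\omega)^2/h^2$. In all cases $|\nabla G|^2\le16k/h^2$ almost everywhere.

Given the full permutation, the sorted scores are $n$ uniform order statistics. Any $j$ of their spacings have joint density at most $n^j$, and distinct gaps contain distinct spacings. So some gap is below $h$ with probability at most $n^2h$, and at least three are with probability at most $n^6h^3$. Lemma 6 gives

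$$\operatorname{Var}_{\bar P}f\le2\operatorname{Var}_\rho G+8n^2h\le C\big(n^5h^{-2}\mathcal D(f)+n^8h\big).$$

Let $1+f$ be the density after $T$ steps, relative to $\bar P$. Then $|f|\le1$. The chain is lazy and reversible, so $\mathcal D(f)\le\max_{0\le\lambda\le1}\lambda^{2T}(1-\lambda)\le1/T$. Taking $h=T^{-1/3}$ gives $\operatorname{Var}f\le Cn^8T^{-1/3}$, and Cauchy–Schwarz finishes the proof. ∎

*Proof of Theorem 1.* We use the standard annealing reduction from counting to sampling. For $a<b$ put

$$q^{(j)}_{ab}=\max\big(q_{ab},(1-n^{-2})^j\big),\qquad0\le j\le J=1+\lceil n^2\max\theta_{ab}\rceil.$$

This truncates all parameters at a common level, which preserves moderate and strong triples. Model 0 is uniform, model $J$ is the given one, and $J$ is polynomial in the input length. Every ratio $W_{j+1}(\pi)/W_j(\pi)$ lies in $[1/2,1]$. Hence $\bar P_j\le2\bar P_{j+1}$.

Start from a uniform element of $\Omega$, and run the chains for models $1,\dots,j$ in turn, for $T$ steps each. Markov kernels contract total variation, so by Lemma 7 the result is within $CJn^4T^{-1/6}$ of $\bar P_j$. We compute acceptance probabilities by Lemma 5(a), with relative error and failure probability $\zeta$. This adds $O(JT\zeta)$ to the distance. Any inverse polynomial accuracy is therefore reached in polynomial time.

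To sample a full permutation, draw $\omega$ in this way and insert the missing items one at a time. Choose each position with probability proportional to the estimated $Z$ of the extended order. Lemma 5(a) still applies, because $U$ only shrinks.

For the likelihood, we have $Z_0(\sigma)=n!\prod_i|E_i|!/k!$ and

$$\frac{Z_{j+1}(\sigma)}{Z_j(\sigma)}=\mathbb E_{\bar P_j}\frac{Z_{j+1}(\omega)}{Z_j(\omega)}.$$

The variable on the right lies in $[1/2,1]$ and can be approximated by Lemma 5(a). By Hoeffding's inequality, polynomially many independent runs estimate its mean with relative error $\varepsilon/(10J)$ and failure probability $1/(8J)$. The product of these estimates approximates $Z(\sigma)/Z_0(\sigma)$. Finally, $Z$ is the weight of the observation with the single grade $\mathcal E$. That observation has no missing items, so the same algorithm estimates $Z$. We return the quotient. ∎

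Averaging sampled permutations gives every $P(a\prec b\mid\sigma)$ to additive error $\varepsilon$, with high probability. Thus the E step of Meilă and Meek, which fills in these pairwise statistics, has an approximate polynomial time version with missing items, whenever the current model satisfies the hypothesis of Theorem 1.

## 5 Missing items without strong transitivity

*Proof of Theorem 2.* Two intervals *cross* if their endpoints strictly alternate. Given $\ell$ intervals, it is NP-hard to find the least number $\mathrm{cr}^*$ of monochromatic crossing pairs over all two-colorings. This is the fixed linear crossing number problem (Masuda et al., 1990). Shared endpoints can be separated without changing the crossings: put right endpoints first, shorter intervals first, and then left endpoints, longer intervals first. So assume that the intervals $[a_j,b_j]$ have distinct endpoints $2,4,\dots,4\ell$, that $a_1>\dots>a_\ell$, and that $\ell$ is large.

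**From crossings to inversions.** For $g\in[0,4\ell]^\ell$, let $\operatorname{inv}(g)=\#\{i<j:g_i>g_j\}$. Encode a color $z_j=0$ by $g_j=a_j$, and $z_j=1$ by $g_j=b_j$. A pair $i<j$ contributes $1$ if its intervals are disjoint, $1-z_j$ if they are nested, and $1-z_j+z_iz_j$ if they cross. Since $2z_iz_j=\mathbf 1[z_i=z_j]-1+z_i+z_j$,

$$\operatorname{inv}(g)=\tfrac12\mathrm{cr}(z)+s_0+\sum_{j\ge1}s_jz_j,$$

with known coefficients and $|s_j|\le\ell$ for $j\ge1$.

Let $c_j(a_j)=0$ and $c_j(b_j)=-s_j$. Let $c_j=4\ell^2$ at the other integers, and interpolate linearly. In a minimizer of $\operatorname{inv}(g)+\sum_jc_j(g_j)$, each $g_j$ is at distance less than 1 from $a_j$ or $b_j$, since otherwise the value is at least $3\ell^2$. Moving every $g_j$ to that endpoint preserves the order and does not increase any $c_j$. The minimum is therefore $\Psi=\mathrm{cr}^*/2+s_0$.

**The model.** The reference order consists of blocks $B_0,U_1,B_1,\dots,U_\ell,B_\ell$. The $B_j$ are observed, and each $U_j$ consists of $M$ missing items. Items with block index $j$ have GMM parameter

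$$\vartheta_j=\vartheta_0-j\log(1-\ell^{-4}),$$

where $\vartheta_0\in(\theta_{\min},\theta_{\max})$ is fixed and $e^{-\vartheta_0}$ is rational. For large $\ell$, these parameters lie in the required interval.

We define $\sigma$ by placing the observed items at distinct points of $(0,4\ell)$. Consider one unit interval, and let $D_j$ be $M\vartheta_0$ times the slope of $c_j$ there, so $D_j=O(M\ell^2)$. Suppose that the interval holds $y_i$ items of $B_i$, and put $Y_j=\sum_{i\ge j}y_i$. An item of $U_j$ crossing it rightwards changes its inversion cost against $S$ by

$$\vartheta_jY_j-\sum_{i<j}\vartheta_iy_i.$$

This equals $D_j$ for every $j$ if we set

$$y_\ell=M\ell^7,\qquad y_j=\frac{(\vartheta_{j+1}-\vartheta_j)Y_{j+1}-D_{j+1}+D_j}{2\vartheta_j}\quad(j=\ell-1,\dots,1),\qquad y_0=\frac{\vartheta_1Y_1-D_1}{\vartheta_0}.$$

Because $\vartheta_{j+1}-\vartheta_j=\Theta(\ell^{-4})$, all $y_i$ are positive and their sum is $O(M\ell^7)$. Replace each by an integer within distance 1. Space that many items of $B_i$ evenly in the interval, perturbing points that coincide. Doing this in every unit interval defines the blocks $B_i$ and the ranking $\sigma$, with $n=O(M\ell^8)$. An item of $U_j$ at position $z$ then has cost $M\vartheta_0c_j(z)+O(\ell^2)$ against $S$, up to a known constant.

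**The likelihood.** Let $\mathcal H$ be the minimum of $-\log W(\pi)$ over permutations agreeing with $\sigma$. Let $\mathcal H_0$ collect the known constants, including the cost within $S$.

Represent any such permutation by distinct positions for the missing items. Drop the costs within each $U_j$, lower the costs between missing blocks to $\vartheta_0$, and average $\operatorname{inv}(g)+\sum_jc_j(g_j)$ over all choices of one item per block. This gives

$$\mathcal H\ge\mathcal H_0+\vartheta_0M^2\Psi-O(M\ell^3).$$

Conversely, place each block $U_j$, in its reference order, at the optimal $g_j$. Since $\vartheta_\ell-\vartheta_0=O(\ell^{-3})$,

$$\mathcal H\le\mathcal H_0+\vartheta_0M^2\Psi+O(M^2/\ell+M\ell^3).$$

Also $e^{-\mathcal H}\le Z(\sigma)\le n!\,e^{-\mathcal H}$, and the GMM normalizer $Z=\prod_{a<n}\sum_{i=0}^{n-a}e^{-i\theta_a}$ is explicit. Take $M=\ell^d$ for a constant integer $d>16/\gamma$. Then $n^{2-\gamma}+\log n!=o(M^2)$. An estimate of $P(\sigma)$ within a factor $\exp(n^{2-\gamma})$ determines $\Psi$ up to $o(1)$, and hence determines the integer $\mathrm{cr}^*$. ∎

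## 6 Contributions

We studied partial rankings of arbitrary subsets, in inversion models with one parameter per pair. We obtained:

1. A fully polynomial randomized approximation scheme for the likelihood, and an approximate conditional sampler, when all triples are moderate and those containing a missing item are strong. This extends the tractable instances of Meilă and Meek in both the observations and the models, at the price of exactness.
2. A contrast within the GMM family: with missing items, nonincreasing parameters admit such a scheme, while nondecreasing parameters make approximation within $\exp(n^{2-\gamma})$ NP-hard.
3. An exact algorithm for every RIM, polynomial when the number of grades or the number of missing items is bounded.

The polynomial in Theorem 1 has high degree, and we make no claim that the algorithm is practical as it stands.

## References

Bakry, D. and Émery, M. (1985). Diffusions hypercontractives. In *Séminaire de Probabilités XIX*, 177–206.

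Boudou, A.-S., Caputo, P., Dai Pra, P., and Posta, G. (2006). Spectral gap estimates for interacting particle systems via a Bochner-type identity. *Journal of Functional Analysis*, 232:222–258.

Brightwell, G. and Winkler, P. (1991). Counting linear extensions. *Order*, 8:225–242.

Dyer, M., Frieze, A., and Kannan, R. (1991). A random polynomial-time algorithm for approximating the volume of convex bodies. *Journal of the ACM*, 38:1–17.

Fligner, M. A. and Verducci, J. S. (1986). Distance based ranking models. *Journal of the Royal Statistical Society B*, 48:359–369.

Greaves, G. and Zhu, H. (2026). Spectral gap of biased adjacent-transposition chains. arXiv:2603.26303.

Huang, J., Kapoor, A., and Guestrin, C. (2012). Riffled independence for efficient inference with partial rankings. *Journal of Artificial Intelligence Research*, 44:491–532.

Kenig, B., Ilijasić, L., Ping, H., Kimelfeld, B., and Stoyanovich, J. (2018). Probabilistic inference over repeated insertion models. In *Proceedings of the 32nd AAAI Conference on Artificial Intelligence*.

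Lebanon, G. and Mao, Y. (2008). Non-parametric modeling of partially ranked data. *Journal of Machine Learning Research*, 9:2401–2429.

Lu, T. and Boutilier, C. (2014). Effective sampling and learning for Mallows models with pairwise-preference data. *Journal of Machine Learning Research*, 15.

Masuda, S., Nakajima, K., Kashiwabara, T., and Fujisawa, T. (1990). Crossing minimization in linear embeddings of graphs. *IEEE Transactions on Computers*, 39:124–127.

Meek, C. and Meilă, M. (2014). Recursive inversion models for permutations. In *Advances in Neural Information Processing Systems*.

Meilă, M. and Meek, C. (n.d.). Inversion models beyond sufficient statistics. Manuscript.

Stanley, R. P. (1981). Two combinatorial applications of the Aleksandrov–Fenchel inequalities. *Journal of Combinatorial Theory A*, 31:56–65.

Wagner, A. (2023). *Exponential Family Models for Rich Preference Ranking Data*. PhD thesis, University of Washington.
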